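# Learning Value-at-Risk with Sampled Confidence Levels: How Many Levels, and How Much Memorization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-$\alpha$ learning fits a conditional value-at-risk (VaR) at all confidence levels by attaching $K$ random levels to each of $n$ observations and globally minimizing a penalized pinball loss. We ask how small the worst-case out-of-sample $L^2$ error can be made by choosing the hypothesis space and a response-independent penalty, neither of which need be convex. The VaR is $\beta$-Hölder, $\beta\ge2$, jointly in the level and in $d$ uniform covariates. The levels stay away from $0$ and $1$, and the usual density bounds hold. For $K\le n^{1/(2\beta+d)}$ and spaces whose entropy lies in an explicit, polynomially wide range, the best error has order $(nK)^{-\beta/(2\beta+d+1)}$. For $K=1$ we prove a lower bound at every entropy, which shows that the minimax rate requires entropy of order at least $n^{(\beta+d+1)/(2\beta+d)}$. This bound is locally sharp. Up to a logarithm, it is the width of the narrowest tube around the Gaussian quantile function in which learning can beat the centre of the tube by any prescribed factor. This width descends twice as the entropy grows. The second descent is attained by spaces that memorize a vanishing fraction of the sample.

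## 1 Introduction

**Motivation.** Barrera, Crépey, Gobet, Nguyen and Saadeddine (2022, Section 5), hereafter BCGNS, learn the VaR at a continuum of confidence levels in one training. They draw one level $\alpha_i$ for each observation, treat it as an extra covariate, and extend their single-level error bounds to this setting. To improve a poor fit they suggest a better optimizer and then a better architecture.

The level is, however, not an ordinary covariate. Every observation carries information on all levels, and the draw discards part of it. Heuristically, the criterion sees little more than the side of the fitted surface on which each response falls, as with current status data (Groeneboom and Wellner, 1992). We ask whether any choice of hypothesis space and penalty can recover this information out of sample, and at what cost.

**Contributions in relation to the literature.** We work in the Hölder model of Section 2, whose minimax rate is $n^{-\beta/(2\beta+d)}$. There are two ways to improve the scheme, and we quantify both.

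The first is to draw $K$ levels per observation. Theorem 3.1 gives the exact best rate for $K\le n^{1/(2\beta+d)}$, over all penalties and all spaces below an entropy threshold. Such spaces need $K$ of order $n^{1/(2\beta+d)}$ to be minimax.

The second is to keep $K=1$ and enlarge the space. Theorem 3.2 gives a lower bound for every entropy. Once the space can approximate the targets, enlarging it gains nothing over a polynomial range. A worst-case error $\delta$ well below this plateau requires entropy of order at least $\delta^{-1-(d+1)/\beta}$, which is $1/\delta$ times the entropy of the targets at scale $\delta$. When the VaR is known to lie in a tube of width comparable to $\delta$ around the Gaussian quantile function, this entropy also suffices, up to a logarithm and down to the minimax rate.

Shen, Jiao, Lin, Horowitz and Huang (2022) give upper bounds for the same one-level criterion with a non-crossing penalty. Levels are also sampled, afresh during training, by Dabney et al. (2018) and Tagasovska and Lopez-Paz (2019). The benchmark rate goes back to Stone (1982); see Chaudhuri (1991) for a single quantile and Pic et al. (2023) for distributional regression.

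The closest published lower bound on a number of levels that we know is due to Volgushev, Chao and Cheng (2019). It concerns a particular spline estimator on a common grid of levels and comes from interpolation bias. Here there are $nK$ distinct levels, and the obstruction is noise. Lower bounds for empirical risk minimization appear in Birgé and Massart (1993), Lecué (2007), Zhang, Wainwright and Jordan (2017) and Kur and Rakhlin (2021). Ours fix the loss and leave both the space and the penalty free, subject only to an entropy budget. Double descent (Belkin et al., 2019) and the need to memorize (Feldman, 2020) are known in other settings. Here the former describes the best performance for a given budget, and the latter is caused by the criterion.

The proofs borrow several ideas. The test distributions form a standard hypercube. Lemma B.2 is a one-sided, nonconvex form of an invariance of regression quantiles (Koenker and Bassett, 1978). Our use of it was suggested by Wald's likelihood ratio identity and by sensitivity bounds for Boolean formulas (Boppana, 1997). The memorizing scheme uses the Gumbel-max identity, as in Papandreou and Yuille (2011).

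**Outline of the paper.** Section 2 defines the model and the schemes. Section 3 states the results, and Section 4 applies them to neural networks. Section A constructs the test distributions. Section B contains the proofs.

## 2 Multi-$\alpha$ Learning Schemes for VaR

Fix $d\ge1$, $\beta\ge2$ and $I=[\underline\alpha,\overline\alpha]$ with $0<\underline\alpha<\overline\alpha<1$. Let $\mathcal X=[0,1]^d$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L^2$ for the uniform probability on $I\times\mathcal X$. We write $\Phi$ for the standard normal cdf and put $q_0(\alpha,x)=q_0(\alpha)=\Phi^{-1}(\alpha)$. The VaR of $Y$ given $X=x$ at level $\alpha$ is denoted by $q(\alpha,x)$.

**Assumption 2.1.** The covariate $X$ is uniform on $\mathcal X$. The function $q$ has Hölder $C^\beta(I\times\mathcal X)$ norm at most $L$. Given $X=x$, the response $Y$ has a density that is at most $L$ everywhere and at least $1/L$ on $[q(\underline\alpha,x)-1,\,q(\overline\alpha,x)+1]$.

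Here $L$ is fixed, and large enough in terms of $I,\beta,d$. Let $\mathcal P$ be the set of these laws. To express prior knowledge of a tube containing $q$, as in Section 2.1 of BCGNS, put
$$\mathcal P(\delta)=\{P\in\mathcal P:\ \|q-q_0\|_\infty\le\delta\}.$$
Note that $\mathcal P=\mathcal P(2L)$. Positive constants $c,C$ depend only on $I,\beta,d,L$ and may change from line to line.

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample. Independently, draw i.i.d. uniform levels $\alpha_{ik}\in I$ for $i\le n$, $k\le K$. We call the points $Z_{ik}=(\alpha_{ik},X_i)$ the *design*. Let $\rho_\alpha(t)=t(\alpha-\mathbf 1_{t<0})$.

**Definition 2.2.** A *$K$-level scheme* consists of a deterministic set $\mathcal F$ of Borel functions on $I\times\mathcal X$ and a penalty $\mathrm{pen}:\mathcal F\to\mathbb R\cup\{+\infty\}$. The penalty may depend on the design and on an independent random seed, but not on the responses. The output is
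$$\hat q\in\operatorname*{argmin}_{f\in\mathcal F}\ \frac1{nK}\sum_{i,k}\rho_{\alpha_{ik}}\big(Y_i-f(Z_{ik})\big)+\mathrm{pen}(f),\tag{2.1}$$
taken to be the first minimizer in a fixed total order on $\mathcal F$. We assume that it exists, with a finite criterion, for every response vector. The *entropy* $H(\mathcal F)$ is the logarithm of the smallest number of sup-norm balls of radius $1/n$, with Borel centres, that cover $\mathcal F$.

As usual, minimizers and infima over subsets of $\mathcal F$ are assumed measurable. For $K=1$, (2.1) includes the criteria of Algorithms 5 and 6 in BCGNS, up to a term free of $f$. Their weight penalty and their non-crossing penalty are both allowed.

The best errors available with entropy budget $H$ are
$$\mathcal R(K,H;\delta)=\inf_{(\mathcal F,\mathrm{pen}):\,H(\mathcal F)\le H}\ \sup_{P\in\mathcal P(\delta)}\mathrm E\|\hat q-q\|,\qquad \mathcal R(K,H)=\mathcal R(K,H;2L).$$

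## 3 Convergence Analysis

Put
$$\nu=\frac{d+1}\beta,\qquad \delta_K=(nK)^{-\frac{\beta}{2\beta+d+1}},\qquad \delta_\infty=n^{-\frac\beta{2\beta+d}}.$$
Thus $nK\delta_K^{2+\nu}=1$, and $\delta_K=\delta_\infty$ when $K=n^{1/(2\beta+d)}$. No estimator has worst-case error on $\mathcal P$ below $c\delta_\infty$ (Lemma A.2).

### 3.1 The Number of Levels

**Theorem 3.1.** *Let $n$ be large enough and $1\le K\le n^{1/(2\beta+d)}$.*

*(i) If $H\le c\,n\delta_K/\sqrt K$, then $\mathcal R(K,H)\ge c\,\delta_K$.*

*(ii) If $H\ge C\,nK\delta_K^2\log n$, then $\mathcal R(K,H)\le C\,\delta_K$.*

*Proof.* See Section B.4. □

Since $K\le\delta_K^{-1/\beta}$, the threshold in (i) exceeds that in (ii) by a factor of at least $c\,n^{(\beta-3/2)/(2\beta+d+1)}/\log n$. Between the two, $\mathcal R(K,H)\asymp\delta_K$. In this range, multiplying the number of levels has the same effect on the rate as multiplying the sample size.

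### 3.2 The Size of the Hypothesis Space

Now let $K=1$ and define
$$\delta_*(H)=\max\Big\{H^{-\frac\beta{d+1}},\ \min\big(\delta_1,\,H^{-\frac\beta{\beta+d+1}}\big),\ \delta_\infty\Big\}.$$
On $\mathcal P(\delta)$, the centre $q_0$ has error at most $\delta$ without any training. The next result determines when training can do substantially better.

**Theorem 3.2.** *(i) For $n$ large enough, $H\ge1$ and $0<\delta\le c\,\delta_*(H)$,*
$$\mathcal R(1,H;\delta)\ge c\,\delta .$$
*In particular, on the whole model, $\mathcal R(1,H)\ge c\,\delta_*(H)$.*

*(ii) For every $\eta\in(0,1)$ there is $C_\eta$ such that, if $n\ge C_\eta$ and $C_\eta\,\delta_*(H/\log n)\le\delta\le1$, then*
$$\mathcal R(1,H;\delta)\le\eta\,\delta .$$

*Proof.* See Section B.4. □

For $H=n^\kappa$, the critical width has four regimes.

| Range of $\kappa$ | $\delta_*(H)$ | Limiting factor |
|---|---|---|
| up to $\frac{d+1}{2\beta+d+1}$ | $H^{-\beta/(d+1)}$ | approximation |
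| then up to $\frac{\beta+d+1}{2\beta+d+1}$ | $n^{-\beta/(2\beta+d+1)}$ | sampling of the levels |
| then up to $\frac{\beta+d+1}{2\beta+d}$ | $H^{-\beta/(\beta+d+1)}$ | memorization |
| beyond | $n^{-\beta/(2\beta+d)}$ | information in the sample |

The plateau ends at $H=n\delta_1$, the threshold of Theorem 3.1(i) for $K=1$. Beyond it, our scheme interpolates a fraction of order $\lambda$ of the (clipped) responses on very thin strips. The choice of strips depends on all the responses, and it has the same effect on the error as drawing $\lambda/\delta$ levels per observation.

*Remark 3.1.* The proof of Theorem 3.2(i) uses the loss only through Lemma B.2. It therefore also holds with positive level-dependent weights, such as the factor $(1-\alpha)^{-1}$ in Section 5.2 of BCGNS.

## 4 Consequences for Neural Networks

**Corollary 4.1.** *Let $\mathcal F=\{f_w\}$, where $w$ ranges over a subset of a Euclidean ball of radius $B$ in $\mathbb R^W$. Suppose that $\|f_w-f_{w'}\|_\infty\le B'|w-w'|$ and $BB'\le n^b$ for a fixed $b>0$. Then, for $n$ large enough, every one-level scheme on $\mathcal F$ satisfies*
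$$\sup_{P\in\mathcal P}\mathrm E\|\hat q-q\|\ \ge\ c_b\min\Big\{n^{-\frac\beta{2\beta+d+1}},\ (W\log n)^{-\frac\beta{\beta+d+1}}\Big\}.$$

*Proof.* The volume bound for coverings gives $H(\mathcal F)\le W\log(1+2nBB')$. Apply Theorem 3.2(i). □

The hypothesis holds for ReLU and Softplus networks of fixed depth whose widths and weight norms are polynomially bounded in $n$. It thus covers the architectures multi-$\alpha$(I), (II) and (III) of BCGNS under such bounds. To be minimax on $\mathcal P$, their global minimizers would need at least of order $n^{(\beta+d+1)/(2\beta+d)}/\log n$ weights.

*Remark 4.1.* The success probabilities in Propositions B.1 and B.3 are exponentially small. By a union bound, Theorem 3.1(i) and Corollary 4.1 remain true if the output is chosen among polynomially many such schemes by any data-dependent rule. Tuning a penalty weight on a grid therefore does not escape them.

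## Conclusion

In the Hölder model, and below the entropy threshold of Theorem 3.1, no architecture or penalty can replace the sampling of more levels. With one level, improving on the plateau requires a polynomial excess of entropy, which Theorem 3.2 determines on narrow tubes.

On the whole model $\mathcal P$, we prove only the lower bound for the second descent, and we do not know whether it is attained there. Our memorizing space shows sharpness and is not a practical proposal. Finally, the results concern global minimizers with a fixed draw of levels in a fixed interval. They do not cover training that redraws the levels, and they do not conflict with the finite-sample gains at extreme levels reported by BCGNS.

## A Test Distributions

For an integer $J$, split each side of $I\times\mathcal X$ into $J$ equal parts. This gives $D=J^{d+1}$ boxes $Q$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\int\varphi=0$. Let $b_Q$ be the function $\varphi^{\otimes(d+1)}$ transported to $Q$, and zero elsewhere.

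For small $\delta$, take $J=\lfloor\delta^{-1/\beta}\rfloor$. Then $D\asymp\delta^{-\nu}$ and, because $\beta\ge2$,
$$\delta J^2\le1.\tag{A.1}$$
For $\theta\in\{\pm1\}^D$, let $g_\theta=\delta\sum_Q\theta_Qb_Q$ and $q_\theta=q_0+g_\theta$. Let $P_\theta$ be the law of $(X,Y)$, where
$$Y=\xi+g_\theta(\Phi(\xi),X),\qquad \xi\sim N(0,1)\text{ independent of }X.\tag{A.2}$$

**Lemma A.1.** *There are constants $a,c_0\in(0,1)$ with $c_0\le a/2$ such that, for small $\delta$:*

*(i) $P_\theta\in\mathcal P(\delta)$, and its VaR is $q_\theta$;*

*(ii) $\langle g_\theta,\Phi(q_\theta)-\Phi(q_0)\rangle\ge3a\delta^2$;*

*(iii) any function is within $\|\cdot\|$-distance $2c_0\delta$ of at most a fraction $e^{-D/8}$ of the $q_\theta$.*

*Proof.* The Hölder norm of $g_\theta$ is at most $C\delta J^\beta\le C$, and $|\partial_\alpha g_\theta|\le C\delta J\le C\sqrt\delta$. So (A.2) is increasing in $\xi$, with derivative close to $1$, which gives (i).

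Let $\gamma=(\int\varphi^2)^{d+1}$. Then $\|g_\theta\|^2=\gamma\delta^2$, which gives (ii). Also, $\|q_\theta-q_{\theta'}\|^2$ equals $4\gamma\delta^2/D$ times the Hamming distance between $\theta$ and $\theta'$. If $c_0^2\le\gamma/16$, the vectors in (iii) lie in a Hamming ball of radius $D/4$. Hoeffding's inequality concludes. □

**Lemma A.2.** *If $\delta\le c\delta_\infty$, every estimator has worst-case error at least $c\delta$ on $\mathcal P(\delta)$.*

*Proof.* This is classical. Take $Y=\xi+g(X)$, where $g$ is a sum of $J^d$ bumps in $x$ alone, with coefficients $\pm\delta$. Changing one sign costs at most $2n\delta^2J^{-d}\le1$ in Kullback–Leibler divergence. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that any estimator misses, in the worst case, an expected fraction at least $1/10$ of the signs. Apply this to the nearest sign vector. □

**Discretization.** In Sections B.1 and B.2, $\delta$ is small and $n\delta^2\ge1$. Given a scheme with $H(\mathcal F)\le H$, partition $\mathcal F$ into at most $e^H$ deterministic cells $\mathcal F_j$, each within sup-distance $1/n$ of a centre $f_j$. Let $\hat\jmath$ be the index of the cell containing $\hat q$. Put
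$$\mathcal J_\theta=\{j:\|f_j-q_\theta\|\le2c_0\delta\}\ \subset\ \mathcal J=\{j:\|f_j-q_0\|\le3\delta\},$$
$$\pi=2^{-D}\sum_\theta P_\theta(\hat\jmath\in\mathcal J_\theta).$$
As $1/n\le\delta^2\le c_0\delta$, the event $\|\hat q-q_\theta\|\le c_0\delta$ implies $\hat\jmath\in\mathcal J_\theta$. Hence
$$\pi\le\tfrac12\quad\Longrightarrow\quad\sup_{P\in\mathcal P(\delta)}\mathrm E\|\hat q-q\|\ge c_0\delta/2.\tag{A.3}$$
We may assume that $\mathcal J$ is nonempty, since otherwise $\pi=0$.

## B Proofs of Main Results

### B.1 Lower Bound with $K$ Levels

**Proposition B.1.** *There is $c>0$ such that, if $n\delta^2\ge1$, $K\delta\le c$, $nK\delta^2\le cD$ and $H\le cn\delta/\sqrt K$, then*
$$\pi\le e^{-cD}+2e^{-cn\delta/\sqrt K}.$$

*Proof.* We show that a successful scheme would also detect $\theta$ in a Gaussian shift experiment, where detection is impossible. Generate $Y_i$ from $\xi_i$ by (A.2). With $\tau=10/a$, put
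$$Y_i'=\xi_i+\Delta_i,\qquad\Delta_i=\tau\sum_kg_\theta(Z_{ik}).$$
Given $X_i$, the summands of $\Delta_i$ are independent, centred and bounded by $\tau\delta$. We take $c$ small enough that $\tau^2K\delta\le1$.

*Step 1: eliminating the penalty.* Define
$$L_j(y)=\frac1{nK}\sum_{i,k}\rho_{\alpha_{ik}}(y_i-f_j(Z_{ik}))+\inf_{\mathcal F_j}\mathrm{pen}.$$
The loss is 1-Lipschitz, so $L_{\hat\jmath}(Y)$ is finite and $L_{\hat\jmath}(Y)\le L_j(Y)+2/n$ for all $j$. Let $j'$ be the first minimizer of $L_j(Y')$ over $\mathcal J$. It is a function of the design, the seed and $Y'$, and this function does not depend on $\theta$.

Let $\chi_j(z,t)=\mathbf 1_{t<f_j(z)}-\mathbf 1_{t<q_0(z)}$ and
$$T_{ij}=\frac1K\sum_k\int_{Y_i}^{Y_i'}\chi_j(Z_{ik},t)\,dt,\qquad T_j=\frac1n\sum_iT_{ij}.$$
Since $\partial_y\rho_\alpha(y-u)=\alpha-\mathbf 1_{y<u}$, we have $L_j(Y')=L_j(Y)-T_j$ up to a term independent of $j$. Consequently,
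$$\hat\jmath\in\mathcal J\quad\Longrightarrow\quad T_{j'}\ge T_{\hat\jmath}-2/n\ge T_{\hat\jmath}-2\delta^2.\tag{B.1}$$

*Step 2: the mean of $T_j$.* Fix $j\in\mathcal J$ and one observation, whose index $i$ we drop from the data. Put $u_j=\Phi(f_j)-\Phi(q_0)$ and $e_k=|f_j-q_0|(Z_k)$. Then $\mathrm Ee_k^2\le9\delta^2$. Recall that $|\Phi'|\le2/5$ and $|\Phi''|\le1/4$.

Given the design, the mean of $\int_\xi^{\xi+\Delta}\chi_j(Z_k,t)\,dt$ is
$$\int_0^\Delta\big[\Phi(f_j(Z_k)-t)-\Phi(q_0(Z_k)-t)\big]\,dt .$$
This differs from $\Delta u_j(Z_k)$ by at most $\Delta^2e_k/8$. Moreover, $\mathrm E[\Delta\mid Z_k]=\tau g_\theta(Z_k)$ and $\mathrm E[\Delta^2\mid Z_k]\le\tau^2K\delta^2\le\delta$.

The remaining integral, from $Y$ to $\xi$, is bounded in absolute value by $\int_{-\delta}^\delta|\chi_j(Z_k,\xi+t)|\,dt$. The conditional mean of this bound is at most $4\delta e_k/5$. Altogether,
$$|\mathrm ET_j-\tau\langle g_\theta,u_j\rangle|\le3\delta^2.\tag{B.2}$$

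*Step 3: concentration.* Let $N(t)=K^{-1}\sum_k|\chi_j(Z_k,t)|\in[0,1]$ and $w=|\Delta|+\delta$. Then $|T_{ij}|\le\int_{-w}^wN(\xi+t)\,dt$. For integers $s\ge2$, Jensen's inequality gives
$$\mathrm E\big[|T_{ij}|^s\mid\text{design}\big]\le(2w)^s\int_{\mathbb R} N(t)^2\,dt .$$
The function $|\chi_j(Z_k,\cdot)|$ is the indicator of an interval of length $e_k$ with an endpoint at $q_0(\alpha_k)$. If the intervals for $k$ and $k'$ meet and $e_k\ge e_{k'}$, then $|q_0(\alpha_k)-q_0(\alpha_{k'})|\le2e_k$, so $|\alpha_k-\alpha_{k'}|\le e_k$. Therefore
$$\int N^2\le\frac1{K^2}\Big(\sum_ke_k+2\sum_{k\ne k'}e_k\mathbf 1_{|\alpha_k-\alpha_{k'}|\le e_k}\Big).$$
The right side has mean at most $C(\delta/K+\delta^2)\le C\delta/K$. Given $X,\alpha_k,\alpha_{k'}$, Hoeffding's inequality bounds the mean of $(2w)^s$ by $s!\,(C\delta\sqrt K)^s$. Thus
$$\mathrm E|T_{ij}|^s\le s!\,v\,M^{s-2},\qquad v=C\delta^3,\quad M=C\delta\sqrt K .$$
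Under this moment condition, Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Corollary 2.11) gives
$$\mathrm P(|T_j-\mathrm ET_j|>t)\le2\exp\Big(-\frac{nt^2}{4v+2Mt}\Big).$$
Take $t=\delta^2$, sum over $\mathcal J$, and use (B.2) and the bound on $H$. Outside an event of probability $2e^{-cn\delta/\sqrt K}$,
$$|T_j-\tau\langle g_\theta,u_j\rangle|\le4\delta^2\quad\text{for all }j\in\mathcal J.\tag{B.3}$$

*Step 4: the shift experiment.* If $\hat\jmath\in\mathcal J_\theta$, Lemma A.1 gives $\langle g_\theta,u_{\hat\jmath}\rangle\ge3a\delta^2-2c_0\delta^2\ge2a\delta^2$. Together with (B.1) and (B.3), this implies
$$\langle g_\theta,u_{j'}\rangle\ge2a\delta^2-10\delta^2/\tau=a\delta^2.\tag{B.4}$$

Draw $\theta$ uniformly. Under the reference law in which $Y'=\xi$, the index $j'$ is independent of $\theta$. Since $\sum_Q\langle b_Q,u_{j'}\rangle^2\le\|u_{j'}\|^2/D\le9\delta^2/D$, Hoeffding's inequality bounds the reference probability of (B.4) by $e^{-a^2D/18}$.

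The density of the actual law of $(\theta,\text{design},\text{seed},Y')$ with respect to the reference law has second moment
$$\mathrm E\,e^{\sum_i\Delta_i^2}\le(1-2\tau^2K\delta^2)^{-n/2}\le e^{2\tau^2nK\delta^2}.$$
Here we used that, given $\theta$, the $\Delta_i$ are independent and sub-Gaussian with variance factor $\tau^2K\delta^2$. By Cauchy–Schwarz, the actual probability of (B.4) is at most $\exp(\tau^2nK\delta^2-a^2D/36)\le e^{-cD}$. □

### B.2 Lower Bound with One Level and Any Entropy

Here $K=1$ and we omit the index $k$.

**Lemma B.2.** *Suppose that the output is $f$. If one response $y_i$ is moved towards $f(Z_i)$ without crossing it, the output is still $f$.*

*Proof.* For any $f'$, the function $y\mapsto\rho_{\alpha_i}(y-f'(Z_i))-\rho_{\alpha_i}(y-f(Z_i))$ has derivative $\mathbf 1_{y<f(Z_i)}-\mathbf 1_{y<f'(Z_i)}$. It therefore does not decrease under the move. So $f$ remains a minimizer, and no new minimizer appears. □

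**Proposition B.3.** *There is $c>0$ such that, if $n\delta^2\ge1$, $\delta\le c$ and $n\delta^2+H\delta\le cD$, then $\pi\le2e^{-D/32}$.*

*Proof.* We place $P_\theta$ between two laws, one of which does not depend on $\theta$. Both are pulled slightly towards $q_0(\alpha_i)$, so that Lemma B.2 applies.

*Step 1: two comparison laws.* Fix $\theta$ and a design point $Z=(\alpha,x)$, and let $h=1/J$. Under $P_\theta$, the variable $V=\Phi(Y)$ has quantile function $u\mapsto\Phi(\Phi^{-1}(u)+g_\theta(u,x))$. This function is the identity outside $I$, is within $\delta$ of it on $I$, and has derivative $1+O(\delta/h)$. So the cdf of $V$ is $F(v)=v+G(v)$, where
$$|G|\le\delta,\qquad|G'|\le C_1\delta/h,\qquad|G(v)|\le C_2\,\delta\min(v,1-v).$$
In particular, $1/2\le F'\le2$.

Put $A=C_1+C_2+2$. Let $M$ be the piecewise linear function with nodes
$$M(0)=0,\quad M(\alpha-2h)=-2A\delta,\quad M(\alpha+2h)=2A\delta,\quad M(1)=0 .$$
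Then $M(v)=A\delta(v-\alpha)/h$ for $|v-\alpha|\le2h$, and $M'\ge-C\delta$ everywhere. For small $\delta$, the functions
$$F^\pm=F+M\pm G$$
are cdfs on $[0,1]$ with positive densities. The cdf $F^-(v)=v+M(v)$ does not depend on $\theta$.

*Step 2: weights.* For $j\in\mathcal J$, let $[l,r]$ be the image under $\Phi$ of $[f_j(Z)-1/n,\,f_j(Z)+1/n]$. Its length is at most $1/n$. Put $t=\max(|l-\alpha|,|r-\alpha|)$. If $t>h$, let $R^\pm=(F^\pm)'/F'$ on $(0,1)$. If $t\le h$, let
$$R^\pm=\frac{F^\pm(l)}{F(l)}\ \text{ on }(0,l),\qquad R^\pm=\frac{(F^\pm)'}{F'}\ \text{ on }[l,r],\qquad R^\pm=\frac{1-F^\pm(r)}{1-F(r)}\ \text{ on }(r,1).$$
We claim that, for every measurable $\psi\ge0$ that is nondecreasing on $(0,l)$ and nonincreasing on $(r,1)$,
$$\int\psi R^\pm\,dF\le\int\psi\,dF^\pm.\tag{B.5}$$

For $t>h$ this is an equality, so let $t\le h$. The two measures agree on $[l,r]$ and have the same mass on $(r,1)$. On $(r,1)$ it is therefore enough that the conditional law under $F^\pm$ be stochastically smaller than under $F$. Write $1-F^\pm=(1-F)(1-\zeta)$, with $\zeta=(M\pm G)/(1-F)$. The required condition is $\zeta(v)\ge\zeta(r)$ for $v>r$.

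On $[r,\alpha+2h]$, the function $1-F$ is bounded away from zero, so
$$(1-F)\,\zeta'=M'\pm G'+\zeta F'\ge(A-C_1)\delta/h-C\delta>0 .$$
For $v\ge\alpha+2h$, we have $M(v)\ge2A\delta(1-v)/(1-\alpha)$, while $M(r)\le A\delta$. Hence
$$\zeta(v)\ge\frac{(2A-C_2)\delta}{1-\alpha}(1-C\delta),\qquad\zeta(r)\le\frac{(A+1)\delta}{1-\alpha}(1+Ch).$$
As $2A-C_2\ge A+2$, the condition holds for small $\delta$. The interval $(0,l)$ is handled by the reflection $v\mapsto1-v$, which preserves all the bounds on $G$ and the form of $M$. This proves (B.5).

*Step 3: the product of the weights is rarely small.* We claim that
$$\int(R^+R^-)^{-1/\delta}\,dF\le1+C(\delta+t^2/h^2).\tag{B.6}$$
Wherever $R^\pm$ are the density ratios, the terms linear in $G'$ cancel. By (A.1),
$$R^+R^-=(1+M'/F')^2-(G'/F')^2\ge1-C\delta-C\delta^2/h^2\ge1-C\delta .$$
The integrand is thus at most $C$ there. This settles the case $t>h$. For $t\le h$, it shows that $[l,r]$ contributes at most $C/n\le C\delta$.

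It remains to treat the complement of $[l,r]$ when $t\le h$. Let $m=M(l)/F(l)$ on $(0,l)$ and $m=-M(r)/(1-F(r))$ on $(r,1)$. Then $|m|\le C\delta t/h\le C\delta$ and $R^+R^-\ge(1+m)^2-C\delta^2$. It follows that
$$(R^+R^-)^{-1/\delta}\le e^{-2m/\delta+C\delta}\le1-2m/\delta+C(\delta+t^2/h^2).$$
The integral of $m$ against $dF$ over this complement is $M(l)-M(r)$. Its absolute value is at most $A\delta/(nh)\le A\delta^2$. This proves (B.6).

Now $t\le|f_j-q_0|(Z)+1/n$, so $\mathrm Et^2\le C\delta^2$. By (A.1), the average of (B.6) over $Z$ is at most $1+C\delta$. Let $\Pi_j^\pm$ be the product over the $n$ observations of the corresponding weights $R^\pm(V_i)$. Markov's inequality and a union bound give
$$P_\theta\big(\exists j\in\mathcal J:\ \Pi_j^+\Pi_j^-<e^{-D/16}\big)\le\exp\Big(H+Cn\delta-\frac D{16\delta}\Big)\le e^{-D/32},\tag{B.7}$$
because $n\delta^2+H\delta\le cD$.

*Step 4: change of measure.* Let $P_\theta^+$ and $P^-$ be the laws under which the design and seed are unchanged and, given them, the $V_i$ are independent with the respective cdfs $F^+$ and $F^-$.

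Fix the design, the seed and all responses but the $i$-th. Every $f\in\mathcal F_j$ has $\Phi(f(Z_i))\in[l,r]$. By Lemma B.2, the indicator of $\{\hat\jmath=j\}$, as a function of $V_i$, is therefore an admissible $\psi$ in (B.5). Applying (B.5) to one coordinate at a time and summing over $j\in\mathcal J_\theta$ yields
$$\mathrm E_\theta\big[\mathbf 1_{\hat\jmath\in\mathcal J_\theta}\Pi^+_{\hat\jmath}\big]\le P_\theta^+(\hat\jmath\in\mathcal J_\theta)\le1,\qquad\mathrm E_\theta\big[\mathbf 1_{\hat\jmath\in\mathcal J_\theta}\Pi^-_{\hat\jmath}\big]\le P^-(\hat\jmath\in\mathcal J_\theta).$$
By (B.7) and Cauchy–Schwarz,
$$\begin{aligned}P_\theta(\hat\jmath\in\mathcal J_\theta)&\le e^{-D/32}+e^{D/32}\,\mathrm E_\theta\Big[\mathbf 1_{\hat\jmath\in\mathcal J_\theta}\big(\Pi^+_{\hat\jmath}\Pi^-_{\hat\jmath}\big)^{1/2}\Big]\\&\le e^{-D/32}+e^{D/32}\,P^-(\hat\jmath\in\mathcal J_\theta)^{1/2}.\end{aligned}$$
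Since $P^-$ does not depend on $\theta$, Lemma A.1(iii) bounds the average of $P^-(\hat\jmath\in\mathcal J_\theta)$ over $\theta$ by $e^{-D/8}$. Jensen's inequality concludes. □

### B.3 Schemes Attaining the Bounds

**Proposition B.4.** *Let $0<\varepsilon\le\min(\delta,1)$, $\delta\le2L$ and $n\ge2$. In each of the following cases there is a scheme with the stated entropy and with $\sup_{\mathcal P(\delta)}\mathrm E\|\hat q-q\|\le C\varepsilon$.*

*(i) If $K\le\varepsilon^{-1/\beta}$ and $\varepsilon\ge\delta_K$: a $K$-level scheme with $H(\mathcal F)\le C\varepsilon^{-\nu}\log(2\delta/\varepsilon)$.*

*(ii) If $\delta_\infty\le\varepsilon\le\delta_1$ and $\delta\le c\varepsilon^{1/\beta}$: a one-level scheme with $H(\mathcal F)\le C\delta\varepsilon^{-2-\nu}\log n$.*

*Proof.* *Step 1: a common estimate.* Now take $J=\lceil\varepsilon^{-1/\beta}\rceil$, with the corresponding $D=J^{d+1}$ boxes. Let $\Theta$ consist of the functions $f$ such that, on each box, $f-q_0$ is a polynomial of degree at most $\lfloor\beta\rfloor$ in the coordinates rescaled to the unit cube. Its coefficient vector $v$ must have entries in $\varepsilon\mathbb Z$ and satisfy $|v|\le C_3\delta$. Then $\log|\Theta|\le CD\log(2\delta/\varepsilon)$, and $\|f-q_0\|_\infty\le C\delta$ on $\Theta$.

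Fix $P\in\mathcal P(\delta)$ and a box $Q$, and write $f_v$ for the function on $Q$ with coefficients $v$. For $C_3$ large, Taylor's formula, rounding and the equivalence of norms on polynomials give an admissible $v^*$ with $|f_{v^*}-q|\le C\varepsilon$ on $Q$. Put $t=|v-v^*|\le C$ and
$$\omega_v(\alpha,x,y)=\mathbf 1_Q(\alpha,x)\big[\rho_\alpha(y-f_v(\alpha,x))-\rho_\alpha(y-f_{v^*}(\alpha,x))\big].$$
The conditional excess pinball risk of a value $u$ is $\int_q^u(F_{Y|X}(y)-\alpha)\,dy$. By Assumption 2.1, it lies between $c(u-q)^2$ and $C(u-q)^2$ for bounded $u$. Hence
$$|\omega_v|\le Ct\,\mathbf 1_Q,\qquad\mathrm E\,\omega_v(\alpha,X,Y)\ge ct^2/D\quad\text{if }t\ge C_4\varepsilon.\tag{B.8}$$

Suppose that $\tilde f$ is a random element of $\Theta$ and that $B\ge cD/(n\varepsilon^2)$. Suppose also that, for each $Q$ and each $v$ with $t\ge C_4\varepsilon$, there are i.i.d. variables $W_1,\dots,W_n$ with
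$$\begin{gathered}\mathrm P(\tilde f|_Q=f_v)\le\mathrm E\min\big(1,e^{-\sum_iW_i}\big),\\ \mathrm EW_1\ge cBt^2/D,\qquad\mathrm E\big[W_1^2e^{c|W_1|}\big]\le CBt^2/D.\end{gathered}\tag{B.9}$$
Use $e^{-x}\le1-x+x^2e^{|x|}$. For a small constant $\sigma\in(0,1)$, we get $\mathrm Ee^{-\sigma W_1}\le e^{-cBt^2/D}$. Since $\min(1,e^{-x})\le e^{-\sigma x}$, it follows that $\mathrm P(\tilde f|_Q=f_v)\le e^{-ct^2/\varepsilon^2}$. The sum of $t^2e^{-ct^2/\varepsilon^2}$ over the lattice is at most $C\varepsilon^2$. Averaging over the boxes,
$$\mathrm E\|\tilde f-q\|^2\le C\varepsilon^2.\tag{B.10}$$

*Step 2: proof of (i).* Take $\mathcal F=\Theta$, no penalty, $\tilde f=\hat q$, $B=K$ and $W_i=\sum_k\omega_v(Z_{ik},Y_i)$. The minimization splits over the boxes, so $\hat q|_Q=f_v$ implies $\sum_iW_i\le0$. The bound on the mean follows from (B.8).

Also $|W_1|\le CtN$, where $N$ counts the $Z_{1k}$ in $Q$. With probability $J^{-d}$, $X_1$ lies in the projection of $Q$, and $N$ is then binomial with parameters $K$ and $1/J$. Otherwise $N=0$. Since $K\le J$,
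$$\mathrm E[N^2e^N]\le\mathrm E[e^{3N}-1]\le CK/D.$$
So (B.9) holds, and (B.10) proves (i).

*Step 3: the memorizing scheme.* Under the assumptions of (ii), put
$$B=D/(n\varepsilon^2),\qquad\lambda=B\delta .$$
The bounds on $\varepsilon$ give $1\le B\le CJ$. The bound on $\delta$ gives $\lambda<1/4$.

Let $b$ be a constant bounding all functions in $\Theta$. All our hypotheses will take values in $[-b,b]$. Clipping the responses to $[-b,b]$ then leaves all loss differences unchanged, so we may do so.

For $f\in\Theta$, define
$$s_f(x,y)=\frac1{\delta|I|}\int_I\big[\rho_\alpha(y-f(\alpha,x))-\rho_\alpha(y-q_0(\alpha))\big]\,d\alpha .$$
This function is bounded by $C$. The $y$-derivative of the integrand is bounded by $1$ and vanishes unless $|y-q_0(\alpha)|\le C\delta$. So $|\partial_ys_f|\le C$ too. Fix a constant $a_0>0$ with $a_0|s_f|\le1$ and $a_0|\partial_ys_f|\le\frac12\min(\underline\alpha,1-\overline\alpha)$. For $y\in[-b,b]$, set
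$$\Gamma_{f,i}(y)=\lambda\big[5+\rho_{\alpha_i}(y-f(Z_i))-a_0s_f(X_i,y)\big],$$
$$\Lambda_{f,i}(y)=\rho_{\alpha_i}(y-f(Z_i))-\log\big(e^{\Gamma_{f,i}(y)}-1\big).$$
Then $4\lambda\le\Gamma_{f,i}\le C_5\lambda$. Almost everywhere, $\Gamma_{f,i}'$ has the strict sign of $y-f(Z_i)$, and $|\Gamma_{f,i}'|\le2\lambda$. The derivative of the logarithm has the same sign, and its absolute value is at most $2\lambda(1+1/\Gamma_{f,i})<1$. Hence $\alpha_i-1<\Lambda_{f,i}'<\alpha_i$ almost everywhere. Consequently,
$$\min_{|u|\le b}\big[\rho_{\alpha_i}(y-u)+\Lambda_{f,i}(u)\big]=\Lambda_{f,i}(y),\tag{B.11}$$
and the minimum is attained only at $u=y$.

Split $I$ into $n^4$ equal intervals, and call their products with $\mathcal X$ *strips*. Put $m=\lceil2C_5\lambda n\rceil$. Let $\mathcal F$ consist of the functions obtained from some $f\in\Theta$ by replacing it, on each of at most $m$ strips, by a constant in $[-b,b]$. This space is deterministic, and
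$$H(\mathcal F)\le\log|\Theta|+Cm\log n\le C\delta\varepsilon^{-2-\nu}\log n .$$

The $Z_i$ lie in distinct strips except with probability at most $n^{-2}$. On the exceptional event, let the penalty be finite at one fixed function only. Otherwise, let the seed provide independent standard Gumbel variables $G_{f,S}$ for $f\in\Theta$ and $S\subset\{1,\dots,n\}$. For $|S|\le m$, consider the function obtained from $f$ by putting the value $u_i$ on the strip of $Z_i$, $i\in S$. Give it the penalty
$$\frac1n\Big(\sum_{i\in S}\Lambda_{f,i}(u_i)-G_{f,S}\Big).$$
A function with several such representations gets the smallest value, and a function with none gets $+\infty$. This penalty does not involve the responses.

*Step 4: proof of (ii).* By (B.11), the scheme takes $u_i=Y_i$ and chooses $(f,S)$, with $|S|\le m$, to minimize $\mathcal E(f,S)-G_{f,S}$, where
$$\mathcal E(f,S)=\sum_i\rho_{\alpha_i}(Y_i-f(Z_i))-\sum_{i\in S}\log\big(e^{\Gamma_{f,i}(Y_i)}-1\big).$$
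Let $(\tilde f,\tilde S)$ be the almost surely unique minimizer without the constraint on $|S|$. Given the data, the variables $e^{\mathcal E(f,S)-G_{f,S}}$ are independent exponentials with rates $e^{-\mathcal E(f,S)}$. So the conditional law of $(\tilde f,\tilde S)$ is proportional to $e^{-\mathcal E}$.

Given the data and $\tilde f$, the indices belong to $\tilde S$ independently, with probabilities $1-e^{-\Gamma_{\tilde f,i}(Y_i)}\le C_5\lambda$. Since $\lambda n\ge1/\varepsilon$, Chernoff's bound gives $\mathrm P(|\tilde S|>m)\le e^{-c\lambda n}\le C\varepsilon$. Outside the exceptional events, $\hat q$ equals $\tilde f$ except on a set of measure at most $n^{-3}$. All these functions are bounded, so it remains to prove (B.10) for $\tilde f$.

Summing $e^{-\mathcal E(f,S)}$ over $S$ shows that the conditional law of $\tilde f$ is proportional to
$$\exp\Big(-\sum_i\big[(1-\lambda)\rho_{\alpha_i}(Y_i-f(Z_i))+\lambda a_0s_f(X_i,Y_i)\big]\Big).$$
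This is a product law over the boxes. The first condition of (B.9) therefore holds with
$$W_i=(1-\lambda)\,\omega_v(Z_i,Y_i)+\frac{a_0B}{|I|}\int_I\omega_v(\alpha,X_i,Y_i)\,d\alpha .$$
By (B.8), $\mathrm EW_1\ge cBt^2/D$. The second term is bounded by $CBt/J$ and vanishes outside an event of probability $J^{-d}$. As $1\le B\le CJ$, we obtain $|W_1|\le C$ and
$$\mathrm EW_1^2\le Ct^2(1+B^2/J)/D\le CBt^2/D .$$
So (B.9) holds, which proves (ii). □

### B.4 Proofs of Theorems 3.1 and 3.2

*Theorem 3.1.* Recall that $K\le\delta_K^{-1/\beta}$ and $\delta_K\ge\delta_\infty$. For (i), take $\delta=c'\delta_K$ with $c'$ a small constant. Then $K\delta\le c'$ and $nK\delta^2\le Cc'^{\,2+\nu}D$. Moreover, $n\delta^2$, $D$ and $n\delta/\sqrt K$ tend to infinity, uniformly in $K$. Proposition B.1 and (A.3) give the claim. For (ii), apply Proposition B.4(i) with $\delta=2L$ and $\varepsilon=\delta_K$, noting that $\delta_K^{-\nu}=nK\delta_K^2$. □

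*Theorem 3.2(i).* Fix a small constant $c'$ and let $\delta\le c'\delta_*(H)\le c'$. If $\delta\le c'\delta_\infty$, use Lemma A.2. Otherwise $n\delta^2\ge1$ for large $n$, and one of two cases holds.

If $\delta\le c'H^{-1/\nu}$, then $H\le D/16$. By Lemma A.1(iii), $\mathcal J_\theta$ is nonempty for at most a fraction $e^{H-D/8}$ of the $\theta$. So $\pi\le e^{-D/16}$.

If $\delta\le c'\min(\delta_1,H^{-1/(1+\nu)})$, then $n\delta^2+H\delta\le2c'\delta^{-\nu}$, and Proposition B.3 gives $\pi\le2e^{-D/32}$.

In both cases $\pi\le1/2$ for small $c'$, and (A.3) concludes. □

*Theorem 3.2(ii).* Put $\varepsilon=\eta\delta/C_6$, where $C_6\ge1$ is the constant in the error bound of Proposition B.4.

If $\varepsilon\ge\delta_1$, use part (i) of that proposition with $K=1$. The entropy is at most an $\eta$-dependent multiple of $\delta^{-\nu}$. This is at most $H$ for $C_\eta$ large, since $\delta\ge C_\eta H^{-1/\nu}$.

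If $\varepsilon<\delta_1$ and $C_\eta\ge C_6/\eta$, then $\delta<C_\eta\delta_1$. The assumption on $\delta$ thus forces $\delta\ge C_\eta(H/\log n)^{-1/(1+\nu)}$ and $\varepsilon\ge\delta_\infty$. Also $\delta=C_6\varepsilon/\eta\le c\varepsilon^{1/\beta}$ for large $n$, because $\beta\ge2$. Part (ii) of the proposition applies. Its entropy is at most an $\eta$-dependent multiple of $\delta^{-1-\nu}\log n$, hence at most $H$ for $C_\eta$ large. □
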